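# The Sharp Excess Error of Sparsified Mean Estimation Using Hadamard Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rand-Proj-Spatial estimator of Jiang, Sharma and Joshi, each of $n$ clients compresses a vector in $\mathbb R^d$ to $k$ numbers with its own Subsampled Randomized Hadamard Transform (SRHT). Their main error bound, for identical client vectors and $nk\le d$, depends on the probability $\delta$ that the stacked transforms lose rank. They estimate $\delta$ only by simulation. We make the bound unconditional and determine its second-order term. The normalized error is $\frac d{nk}-1+\varepsilon$, and when $nk$ is not too close to $d$, both $\delta$ and $\varepsilon$ equal $e^{-(1+o(1))\Psi}$, where
$$\Psi=\min_{s\in\{1,2,4,\dots\},\ s\le k}\Big(2s\log\frac dk+\frac ds\log2\Big).$$
We also prove $\delta\le Ce^{-cd/k}$ for all $nk\le d$, including the square case. This extends the Kahn–Komlós–Szemerédi theorem, which is the case $k=1$, to Hadamard blocks.

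## 1 Introduction

Distributed learning algorithms repeatedly average vectors held by different clients. When communication is scarce, each client sends only $k\ll d$ numbers, and the server can reduce its error by exploiting similarity between the clients. Rand-$k$-Spatial [2] does this with random coordinates. Rand-Proj-Spatial [1] uses independent SRHT projections, which are fast to apply and need no coordination between clients.

The main guarantee for Rand-Proj-Spatial [1, Theorem 4.3] concerns clients that all hold the same vector $\mathbf x$. For $nk\le d$, it bounds the mean squared error (MSE) by
$$\Big[\frac{d}{(1-\delta)nk+\delta k}-1\Big]\|\mathbf x\|_2^2,\tag{1}$$
where $\delta$ is the probability that the $nk$ measurements are linearly dependent. Depending on $\delta$, this ranges from the ideal error to the error of a single client. Simulations in [1] suggest $\delta\approx0$, but no bound is proved. The difficulty is that the $k$ rows of a client share the same signs, and that the stacked matrix may be square. This leads to the question:

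> *How far are independent SRHT encoders from the error that perfectly coordinated clients achieve?*

We make three contributions.

1. We determine the exponent of $\delta$ and of the excess MSE, including its leading constant, whenever $d-nk\ge\Psi+\eta k$ for a fixed $\eta>0$ (Theorem 4.2).
2. We prove exponential bounds up to $nk=d$ (Theorem 4.3). For $k\le\sqrt{d/\log d}$, the exponent has the optimal order for every $2\le n\le d/k$.
3. We deduce an unconditional separation from Rand-$k$-Spatial. At $nk=d$ with $n$ large, the normalized MSE is at most $Ce^{-cn}/d$, while that of Rand-$k$-Spatial tends to $1/(e-1)$.

## 2 Related Work

**Distributed Mean Estimation.** The closest work is [1], which builds on [2]. Permutation compressors [3] avoid redundant measurements by coordinating the clients. Dense Gaussian encoders avoid them almost surely. Both reach the normalized error $\frac d{nk}-1$ on identical vectors, but neither gives information about SRHT. The more recent collaborative compressors of [4] use different encoders.

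**SRHT.** Subspace embedding results [5, 6] use more measurements than the dimension of the embedded subspace, so they do not reach the square case. Indicators of subgroups are a known obstruction to sparse recovery from Walsh matrices [7]. Our lower bound uses the same vectors.

**Singularity of Discrete Matrices.** For $k=1$, the stacked matrix has independent sign entries. Kahn, Komlós and Szemerédi [8] proved an exponential singularity bound, Tikhomirov [9] found the exponent, and [10] reports the precise asymptotics. We claim nothing new for $k=1$. Our treatment of the square case adapts the replacement argument of [8], as developed in [11], together with Odlyzko's subspace bound and Halász's level-set method. Counting kernel vectors modulo a prime was used for regular graphs by Huang and by Mészáros [12].

**Uncertainty Principles and Erasures.** Lemma A.1 collects variants of known support inequalities [13]. Lemma A.3 follows the idea from coding theory that large supports of subcodes force sharp erasure thresholds [14]. Lemma A.5 borrows aliasing from sparse Hadamard transform algorithms [15]. We prove the forms we need.

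## 3 Preliminaries

**Notation.** Logarithms are natural. The symbols $c,C$ denote positive absolute constants, which may change between occurrences. The dimension $d$ is a power of two, and coordinates are indexed by $\Omega=\mathbb F_2^{\log_2d}$. The Hadamard matrix is $H_{aj}=(-1)^{a\cdot j}$, and $H[A,U]$ is its submatrix with rows $A$ and columns $U$. We write $|y|$ for the size of the support of $y$. The support of a subspace is the union of the supports of its vectors.

**Problem Setup.** There are $n\ge2$ clients and $nk\le d$. Client $i$ draws a uniform $k$-subset $A_i\subset\Omega$ and a diagonal matrix $D_i$ of uniform signs $\sigma_{ij}$, all independently. It sends $G_i\mathbf x_i$, where
$$G_i=M_i/\sqrt d,\qquad M_i=H[A_i,\Omega]D_i .$$
Let $M$ be the $nk\times d$ matrix obtained by stacking the $M_i$. Put
$$\nu=nk-\operatorname{rank}M,\qquad\delta=\Pr[\nu\ge1],\qquad g=d-nk,\qquad L=\log(d/k).$$

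**The Rand-Proj-Spatial(Max) Estimator.** With $S=\sum_iG_i^TG_i$, the server outputs
$$\widehat{\mathbf x}=\bar\beta S^\dagger\sum_iG_i^TG_i\mathbf x_i,$$
where the scalar $\bar\beta$ makes the estimator unbiased. This is the normalization used in the proof of [1, Theorem 4.3], although the statement there prints $\bar\beta=d/k$.

**Error Metric.** When every $\mathbf x_i=\mathbf x$, define the *excess error* $\varepsilon$ by
$$\mathbb E\|\widehat{\mathbf x}-\mathbf x\|_2^2=\Big(\frac d{nk}-1+\varepsilon\Big)\|\mathbf x\|_2^2 .$$
No unbiased linear scheme beats the baseline $\frac d{nk}-1$ for all $\mathbf x$. Indeed, if $\mathbb EW=I$ and $\operatorname{rank}W\le nk$, then $\mathbb E\|W\|_F^2\ge\mathbb E(\operatorname{tr}W)^2/(nk)\ge d^2/(nk)$.

## 4 The Excess Error of Rand-Proj-Spatial(Max)

We begin with an identity that is implicit in [1].

**Lemma 4.1 (Exact MSE).** *We have $\bar\beta=d/(nk-\mathbb E\nu)$ and*
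$$\varepsilon=\frac{d\,\mathbb E\nu}{nk\,(nk-\mathbb E\nu)}.$$
*In particular, $\delta\le d\varepsilon\le d^2\,\mathbb E\nu$.*

Appendix C.1 contains the proof.

**A Source of Rank Loss.** Suppose two clients both sample a subgroup $Z$ of size $s$, and their signs agree on $Z^\perp$. Their rows indexed by $Z$ then have the same sum. This happens with probability about $(k/d)^{2s}2^{-d/s}$, which motivates the definition
$$\Psi=\min\{2sL+(d/s)\log2:\ s\in\{1,2,4,\dots\},\ s\le k\}.$$
It satisfies
$$\max\{(d/k)\log2,\ 2\sqrt{dL}\}\le\Psi\le\min\{4(d/k+\sqrt{dL}),\ d\log2+2\log d\}.\tag{2}$$
For the upper bounds, take the largest admissible $s\le\sqrt{d/L}$, or take $s=1$.

### 4.1 Case I: Total Budget Below the Dimension

The event just described accounts for the whole exponent.

**Theorem 4.2 (Sharp MSE under Full Correlation).** *Fix $\eta>0$. As $d\to\infty$, uniformly over $n\ge2$ and $k\ge1$ with $d-nk\ge\Psi+\eta k$, we have $\delta=e^{-(1+o(1))\Psi}$ and*
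$$\mathbb E\|\widehat{\mathbf x}-\mathbf x\|_2^2=\Big(\frac d{nk}-1+e^{-(1+o(1))\Psi}\Big)\|\mathbf x\|_2^2 .$$
*The lower bounds $\delta,\varepsilon\ge e^{-(1+o(1))\Psi}$ hold uniformly over all $2\le n\le d/k$.*

Appendix C.2 contains the proof. There are two regimes.

- If $k=o(\sqrt{d/\log d})$ is a power of two, the excess error is $2^{-(1+o(1))d/k}$.
- If $k\ge\sqrt d$, it is $\exp(-\Theta(\sqrt{d\log(d/k)}))$.

When $k\to\infty$ and $k=o(d)$, the hypothesis permits $nk=(1-o(1))d$.

### 4.2 Case II: Total Budget Up to the Dimension

**Theorem 4.3 (MSE up to the Square Case).** *There are absolute constants $c,C>0$ such that, for $k\le cd$ and $2\le n\le d/k$,*
$$\delta\le d\varepsilon\le C\big(e^{-c(n+d-nk)}+e^{-c\Psi}\big).$$

Appendix C.3 contains the proof.

**Corollary 4.4 (Full Rank).** *For all $nk\le d$, we have $\delta\le Ce^{-cd/k}$. If $k\le\sqrt{d/\log d}$ and $d$ is large, then $\delta$ and $\varepsilon$ are $e^{-\Theta(d/k)}$ for every $2\le n\le d/k$.*

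*Proof.* Use $n+g\ge n+g/k=d/k$, inequality (2), and the two theorems. For $k>cd$, the first claim holds after enlarging $C$. ∎

For comparison, coordinate sampling has expected rank $d(1-(1-k/d)^n)$. At $nk=d$, the normalized MSE of Rand-$k$-Spatial(Max) therefore tends to $1/(e-1)$ as $n\to\infty$. Theorem 4.3 gives $Ce^{-cn}/d$ for SRHT.

## 5 Limitations

**1) Nearly Square Stacks.** We do not determine the leading constant when $d-nk<\Psi$. For $k\gg\sqrt{d/\log d}$ and $nk=d$, the upper and lower exponents differ in order. In particular, we do not prove $\delta\to0$ for fixed $n$ and $nk=d$.

**2) Constants and Scope.** The constants are not optimized and give no numerical guarantee at the dimensions simulated in [1]. Like (1), our MSE formulas concern identical client vectors.

## 6 Conclusion

We replaced the unknown probability in (1) by proved bounds. Away from the square case, the cost of independent SRHT encoding has the exponent of a subgroup collision between two clients. A natural next question is whether the exponent remains of order $\Psi$ at $nk=d$ for all $k$.

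---

## Appendix A: Tools for Hadamard Submatrices

In Appendices A and B, linear algebra is over $\mathbb F_3$ unless stated otherwise. The matrix $H$ is invertible there, since $H^2=dI$. Define
$$N(A,U)=|A|-\operatorname{rank}H[A,U]=\dim\{y:\operatorname{supp}y\subset A,\ (Hy)|_U=0\}.$$

A *$p$-random set* contains each point independently with probability $p$. Since $k$ is a median of $\mathrm{Bin}(d,k/d)$, we have the following comparison.

**(M)** The mean of a nonnegative monotone function of a uniform $k$-set is at most twice its mean on a $(k/d)$-random set.

**Lemma A.1 (Uncertainty).**

- (a) $\operatorname{rank}H[A,U]\ge|A||U|/d$.
- (b) Every subspace $V$ satisfies $|\operatorname{supp}V|\,|\operatorname{supp}HV|\ge d\dim V$.
- (c) For each $y\ne0$ there is $s\in\{1,2,4,\dots\}$ with $|y|\ge s$ and $|Hy|\ge d/s$.

*Proof.* (a) Take a column basis of $H[A,\Omega]$. Translating the column indices only changes the signs of rows, so every translate is also a basis. A random translate meets $U$ in $|A||U|/d$ points on average.

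(b) Apply (a) to $A=\operatorname{supp}V$ and $U=\Omega\setminus\operatorname{supp}HV$, and use $\dim V\le N(A,U)$.

(c) We induct on $d$, the case $d=1$ being trivial. Write $y=(y_0,y_1)$, so that $Hy=(H'(y_0+y_1),H'(y_0-y_1))$. If only one half $y'$ is nonzero, then $|y|=|y'|$ and $|Hy|=2|H'y'|$, so the $s$ for $y'$ works. Otherwise let $y'$ be the half with smaller support. Then $|y|\ge2|y'|$ and $|Hy|\ge|H'y'|$, so twice the $s$ for $y'$ works. ∎

Part (c) gives
$$L|y|+\tfrac{\log2}{2}|Hy|\ge\Psi/2\qquad\text{whenever }1\le|y|\le k.\tag{3}$$

**Lemma A.2 (Random Rows).** *If $|U|=u\ge1$ and $A$ is a uniform $k$-set, then*
$$\mathbb E3^{N(A,U)}\le e^{2k^2/u},\qquad\mathbb E2^{-\operatorname{rank}H[A,U]}\le e^{-\min(u,k)/8}.$$

*Proof.* Expose the rows in order. Suppose the first $i$ rows have rank $\rho$. By Lemma A.1(a), their span contains at most $\rho d/u$ rows of $H[\Omega,U]$. The next row therefore lies in it with probability at most $(\rho d/u-i)/(d-i)\le\rho/u$.

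The first expectation is thus at most $(1+2k/u)^k$. Each of the first $\lceil\min(u,k)/2\rceil$ rows raises the rank with conditional probability at least $1/2$. So the second expectation is at most $(3/4)^{\min(u,k)/2}$. ∎

**Lemma A.3 (Random Constraints).** *Let $V$ be a subspace of a finite coordinate space over any field, and give each coordinate $\omega$ a weight $\lambda_\omega>0$. Let $f$ be positive and nondecreasing, with $\sum_{v=1}^{\dim V}1/f(v)\le1/4$. Suppose that for each $v\ge1$, every $v$-dimensional subspace of $V$ has support of weight at least $f(v)$.*

*Mark each $\omega$ independently with probability $1-e^{-\lambda_\omega}$. Let $V_1$ consist of the vectors in $V$ that vanish on the marked coordinates. Then $\Pr[\dim V_1\ge u]\le e^{-f(u)/4}$ for all integers $u\ge1$.*

*Proof.* Mark $\omega$ at an independent exponential time of rate $\lambda_\omega$, and let $V_t$ be the remaining subspace at time $t$. Its dimension drops by one exactly when a coordinate in its support is marked. Given the past, the time spent at dimension $v$ is therefore exponential with rate at least $f(v)$.

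Let $T$ be the total time spent at dimensions at least $u$, and put $\theta=f(u)/2$. Since $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$,
$$\mathbb Ee^{\theta T}\le\prod_{v=u}^{\dim V}(1-\theta/f(v))^{-1}\le e^{\theta/2}.$$
Hence $\Pr[T\ge1]\le e^{-\theta/2}$. ∎

**Lemma A.4 (Random Submatrices).** *Let $\lambda\ge16$ and $\lambda^3\mu\ge2^{14}$. Let $A$ be $e^{-\lambda}$-random and $U$ be $(1-e^{-\mu})$-random, independently, and put $N=N(A,U)$. For all integers $u\ge1$,*
$$\mathbb E[3^N\mathbf 1_{N\ge u}]\le e^{-\sqrt{\lambda\mu du}/4}.$$
*In particular, $\sum_{y\ne0}e^{-\lambda|y|-\mu|Hy|}=\mathbb E3^N-1\le1$.*

*Proof.* Apply Lemma A.3 to $\{(y,Hy)\}$, with weights $\lambda$ and $\mu$ on the two halves. By Lemma A.1(b) and the AM–GM inequality, we may take $f(v)=\max\{\lambda v,2\sqrt{\lambda\mu dv}\}$.

The geometric mean of these two terms is at least $16d^{1/4}v^{3/4}$, so $\sum_{v\le d}1/f(v)\le1/4$. Therefore
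$$\Pr[N\ge v]\le e^{-\lambda v/8-\sqrt{\lambda\mu dv}/4}.$$
Multiply by $3^v$, sum over $v\ge u$, and use $\sum_{v\ge1}(3e^{-2})^v<1$. ∎

**Lemma A.5 (Doubly Sparse Vectors).** *Let $s_1=\sqrt d\log^2d$. The number of $y$ with $|y|,|Hy|\le s_1$ is at most $\exp(O(d^{1/3}\log^4d))$.*

*Proof.* Fix a power of two $q\in[d^{1/6},2d^{1/6})$, and let $Z$ be a uniform subspace of $\Omega$ of size $q$. A nonzero point lies in $Z$ with probability at most $q/d$, and in $Z^\perp$ with probability at most $1/q$.

For $w\in\{y,Hy\}$, call a point of $\operatorname{supp}w$ *crowded* if its $Z$-coset contains another point of $\operatorname{supp}w$. On average there are at most $s_1^2q/d$ crowded points, and at most $1+s_1/q$ support points in $Z^\perp$. So for some $Z$, all four counts are $O(d^{1/3}\log^2d)$. Record this $Z$, both crowded sets, and the restrictions of $y$ and $Hy$ to $Z^\perp$. There are $\exp(O(d^{1/3}\log^3d))$ possible records.

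The identity
$$\sum_{z\in Z}(Hw)_{j+z}=q\sum_{a\in Z^\perp}(-1)^{a\cdot j}w_a$$
and $H^2=dI$ show that the record determines all coset sums of $Hy$ and of $y$. A coset meets the support exactly when it has a nonzero sum or contains a crowded point. The record thus determines supersets of both supports, each of size at most $qs_1$. By Lemma A.1(b), it confines $y$ to a subspace of dimension at most $q^2s_1^2/d=O(d^{1/3}\log^4d)$. ∎

## Appendix B: Counting Kernel Vectors Modulo 3

Throughout this appendix, $L$ exceeds a sufficiently large absolute constant. Until Proposition B.3 we also assume $d/4\le nk\le d$, so both $n$ and $d$ are large.

Fix an absolute $\tau>0$ such that at most $e^{d/64}$ vectors $x\in\mathbb F_3^\Omega$ have $|x|\le2\tau d$. Call $x$ *dense* if $|x|\ge\tau d$.

Put $\phi(x)=\Pr[M_1x=0]$ and $p(y)=\Pr[\operatorname{supp}y\subset A_1]$. Then $p(y)\le e^{-L|y|}$, and $p(y)=0$ for $|y|>k$. Fourier inversion on $\mathbb F_3^{A_1}$ gives
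$$\chi(x):=3^k\phi(x)=\sum_yp(y)\,(-1/2)^{|\operatorname{supp}Hy\,\cap\,\operatorname{supp}x|}.$$
Let $\psi(x)$ be the same sum with $1/2$ in place of $-1/2$. Then $|\chi-1|\le\psi-1$, and $\psi$ is nonincreasing in $\operatorname{supp}x$. Moreover,
$$\psi(x)=\mathbb E3^{N(A_1,U_x)},\tag{4}$$
where $U_x$ is an independent $\frac12$-random subset of $\operatorname{supp}x$. Taylor's theorem gives
$$|z^n-1-n(z-1)|\le n^2(\psi-1)^2\psi^n\qquad\text{whenever }|z-1|\le\psi-1.\tag{5}$$

**Proposition B.1 (Sparse Vectors).** $\ \Sigma_{\rm sp}:=\sum_{1\le|x|\le2\tau d}\phi(x)^n\le Ce^{-cn}$.

*Proof.* Given $A_1$, fix all signs outside a column basis of $H[A_1,\operatorname{supp}x]$. At most one choice of the remaining signs gives $M_1x=0$. Lemma A.2 therefore yields $\phi(x)\le e^{-\min(|x|,k)/8}$. So the terms with $|x|\ge k$ total at most $e^{d/64}e^{-d/32}\le e^{-n/64}$.

Put $\lambda=(n-1)/8$, and let $B$ be an independent $e^{-\lambda}$-random set. Since $D_1$ preserves supports, the terms with $|x|<k$ total at most
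$$\sum_{x\ne0}\phi(x)e^{-\lambda|x|}=\mathbb E3^{N(B,A_1)}-1.$$
With $\mu=-\log(1-k/d)\ge1/(4n)$, we have $\lambda\mu\ge1/64$. Lemma A.4 and (M) bound the display by $2e^{-\sqrt d/32}$, which suffices if $n\le\sqrt d$. If $n>\sqrt d$, bound it instead by
$$(1+2e^{-\lambda})^d-1\le\exp(2n^2e^{-\lambda})-1\le Ce^{-cn}.\qquad∎$$

**Proposition B.2 (Dense Vectors).** *For $x$ uniform in $\mathbb F_3^\Omega$,*
$$\Xi:=\mathbb E[(\psi-1)^2\psi^n\mathbf 1_{\rm dense}]\le e^{-(1-C/\sqrt L)\Psi},\qquad\Sigma_{\rm de}:=\mathbb E[(\psi^n-1)\mathbf 1_{\rm dense}]\le e^{-\Psi/3}.$$

*Proof.* **The second moment.** Each coordinate of $x$ is nonzero with probability $2/3$, so $\mathbb E4^{-|T\cap\operatorname{supp}x|}=2^{-|T|}$ for every set $T$. Put $\theta=L^{-1/2}$. Minkowski's inequality and (3) give
$$\|\psi-1\|_2\le\sum_{1\le|y|\le k}e^{-L|y|}2^{-|Hy|/2}\le e^{-(1-\theta)\Psi/2}\sum_{y\ne0}e^{-\theta L|y|}2^{-\theta|Hy|/2}.$$
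The last sum is at most $1$ by Lemma A.4, applied with $\lambda=\sqrt L$ and $\mu=\theta(\log2)/2$. Thus
$$\mathbb E(\psi-1)^2\le e^{-(1-\theta)\Psi}.\tag{6}$$

**A uniform bound.** For dense $x$, Hoeffding's inequality gives $|U_x|\ge\tau d/4$ except with probability $e^{-\tau d/8}$. By (4) and Lemma A.2,
$$\psi(x)\le e^{8k^2/(\tau d)}+3^ke^{-\tau d/8}\le e^{24k^2/(\tau d)}.$$
Here we used $3^ke^{-\tau d/8}\le e^{-\tau d/16}\le16/(\tau d)$. Hence $h:=\mathbf 1_{\rm dense}\,n\log\psi$ satisfies $h\le24k/\tau$.

**The tail of $h$.** Write $N=N(A_1,U_x)$. If $\psi(x)\ge3^u$ for an integer $u\ge1$, then $\mathbb E[3^N\mathbf 1_{N\ge u}\mid x]\ge3^u-3^{u-1}\ge1$. For uniform $x$, the set $U_x$ is $\frac13$-random. Lemma A.4 with $\lambda=L$ and $\mu=\log(3/2)$, together with (M), gives
$$\Pr[\psi\ge3^u]\le2e^{-\sqrt{Ldu}/7}.$$

If $h\ge t>0$, then $t\le24k/\tau$, and so $\log\psi\ge t/n\ge\tau t^2/(24d)$. Take $u=\lfloor\tau t^2/(27d)\rfloor$ and $c_1=\sqrt{\tau/54}/7$. We obtain
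$$\Pr[h\ge t]\le2e^{-c_1\sqrt L\,t}\qquad\text{for }t\ge\sqrt{27d/\tau}.$$

**Combining the bounds.** By (2), $t_0=2\Psi/(c_1\sqrt L)$ lies in this range. For $c_1\sqrt L\ge4$, integrating the tail gives $\mathbb E[e^{2h}\mathbf 1_{h\ge t_0}]\le4e^{-\Psi}$. On dense vectors, $(\psi-1)^2\psi^n\le e^{2h}$. Therefore
$$\Xi\le e^{t_0}e^{-(1-\theta)\Psi}+4e^{-\Psi}.$$
Since $\Psi/\sqrt L\ge2\sqrt d$, factors polynomial in $d$ can be absorbed into $e^{C\Psi/\sqrt L}$. This proves the first claim.

By (5), $\Sigma_{\rm de}\le n\|\psi-1\|_2+n^2\Xi$. The second claim now follows from (6). ∎

**Proposition B.3 (Expected Kernel Size).** *If $L$ exceeds an absolute constant, then for every $n\le d/k$,*
$$\mathbb E\nu\le\mathbb E3^\nu-1\le C3^{-g}+e^{-(1-C/\sqrt L)\Psi}.$$

*Proof.* First suppose $nk\ge d/4$. Reduction modulo 3 cannot increase rank, so
$$\mathbb E3^\nu\le3^{-g}\sum_x\phi(x)^n=\mathbb E_x\chi^n.$$
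Also $\mathbb E_x\chi=1$, because $M_1$ has rank $k$. Hence
$$\mathbb E3^\nu-1\le\mathbb E_x[\chi^n-1-n(\chi-1)].$$
By (5), dense vectors contribute at most $n^2\Xi$. On the other vectors the integrand is at most $\chi^n+n$, so they contribute at most
$$3^{-g}(1+\Sigma_{\rm sp})+n3^{-d}e^{d/64}.$$
The last term is at most $Ce^{-\Psi}$ by (2). Propositions B.1 and B.2 complete this case.

If $nk<d/4$, add clients until there are $\lceil d/(4k)\rceil$ of them. This cannot decrease $\nu$. The new gap $g'$ is at least $0.7d$, so $3^{-g'}\le Ce^{-\Psi}$ by (2), and the first case applies. ∎

## Appendix C: Proofs of the Main Results

### C.1 Proof of Lemma 4.1

We have $\widehat{\mathbf x}=\bar\beta\Pi\mathbf x$, where $\Pi=S^\dagger S$ is the orthogonal projection onto the row space of $M$. The law of this space is invariant under coordinate sign changes and under translations of $\Omega$. The first invariance makes $\mathbb E\Pi$ diagonal, and the second makes its diagonal constant.

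Taking traces gives $\mathbb E\Pi=\frac{nk-\mathbb E\nu}{d}I$, which determines $\bar\beta$. Since $\Pi^2=\Pi$, the MSE is $(\bar\beta-1)\|\mathbf x\|_2^2$. This gives the formula for $\varepsilon$, and the two inequalities follow from it. ∎

### C.2 Proof of Theorem 4.2

It suffices to consider an arbitrary sequence of parameters with $d\to\infty$. After passing to a subsequence, either $L\to\infty$, or $n$ is constant and $k/d\to p>0$. In the second case $\Psi=\Theta(\sqrt d)$. We have $\delta/d\le\varepsilon\le d^2\delta$ and $\log d=o(\Psi)$, so we only need to estimate $\delta$.

**The lower bound.** Let $s$ attain the minimum in $\Psi$, and fix a subgroup $Z$ of size $s$. Then
$$\Pr[Z\subset A_i]\ge e^{-Ls}\prod_{l<s}(1-l/k)\ge e^{-Ls-s^2/k}.$$
The last step uses $\int_0^z\log(1-u)\,du\ge-z^2$ for $0\le z\le1$.

The rows of $HD_i$ indexed by $Z$ sum to $sD_i\mathbf 1_{Z^\perp}$. So $M$ loses rank if $Z\subset A_1\cap A_2$ and $D_1,D_2$ agree on $Z^\perp$. This gives $\delta\ge e^{-\Psi-2s^2/k}$.

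Now $2s^2/k\le\Psi s/(kL)$. This is $o(\Psi)$ when $L\to\infty$, because $s\le k$. It is also $o(\Psi)$ in the second case, because there $s=O(\sqrt d)$.

**The upper bound when $L\to\infty$.** Since $g\ge\Psi$, this follows from Proposition B.3.

**The upper bound when $n$ is constant.** Fix $\gamma\in(0,1/4)$ with $e^\gamma\le1+\eta/n$. Since $g\ge\eta k$, we have $p_0:=e^\gamma k/d\le1/n$. Select each row of each $HD_i$ independently with probability $p_0$. Let $V$ be the space of real linear dependencies among the selected rows. We prove three properties of $V$ and then thin the rows to density $k/d$.

*Step 1: for each fixed $\zeta>0$, the probability that $\dim V>\zeta d$ is exponentially small in $d$.*

We use a standard freeness computation (compare [16]). Let $P_i$ be the orthogonal projection onto the span of the selected rows of block $i$, and put $W_i=P_i-p_0I$. With selection indicators $b_{ia}$,
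$$W_i(j,j')=\sigma_{ij}\sigma_{ij'}\,\frac1d\sum_a(b_{ia}-p_0)(-1)^{a\cdot(j+j')}.$$
Each entry has $L^q$ norm $O_q(d^{-1/2})$.

Expand $\mathbb E\operatorname{tr}(W_{i_1}\cdots W_{i_l})$, where $i_t\ne i_{t+1}$ for $t<l$, as a sum over $j_0,\dots,j_{l-1}$. If the value of some $j_t$ with $t\ge1$ occurs only once, then the sign $\sigma_{i_tj_t}$ occurs only once and the term vanishes. The remaining terms have at most $(l+1)/2$ distinct indices. By Hölder's inequality, the sum is $O(\sqrt d)$.

Thus, with respect to $d^{-1}\mathbb E\operatorname{tr}$, the $P_i$ converge to free projections of trace $p'=e^\gamma p\le1/n$. For measures on $[0,\infty)$ with masses $a$ and $b$ at zero, the free additive convolution has mass $\max(a+b-1,0)$ at zero [17]. The limiting law of $\sum_iP_i$ therefore has mass $1-np'$ at zero.

The portmanteau theorem gives $\mathbb E\operatorname{rank}\sum_iP_i\ge np'd-o(d)$. The expected number of selected rows is $np'd+o(d)$, so $\mathbb E\dim V=o(d)$. Changing one sign or one indicator changes $\dim V$ by at most one. The bounded differences inequality completes Step 1.

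*Step 2: except with probability $e^{-\omega(\sqrt d)}$, every $v$-dimensional subspace of $V$ has support of size at least $\min\{\sqrt{vd/2},\,vd^{1/5}/(2n)\}$.*

For $i\ne i'$, put $\rho_j=\sigma_{ij}\sigma_{i'j}$ and $R=HD_iD_{i'}H/d$. The matrix $(R_{ab}^2)$ is diagonalized by $H$, with eigenvalues $d^{-1}\sum_j\rho_j\rho_{j+w}$ for $w\in\Omega$. The constant eigenvector has eigenvalue $1$. Every other eigenvalue is an average of $d/2$ independent signs.

So except with probability $2n^2d\,e^{-d^{3/5}/4}$, these other eigenvalues are at most $d^{-1/5}$ in absolute value for all pairs $i\ne i'$. In that case, for all sets $A,B$,
$$\|R[A,B]\|_F^2\le|A||B|/d+d^{-1/5}\sqrt{|A||B|}.$$

Suppose $s$ rows carry $v$ independent dependencies, and let $\Gamma$ be their Gram matrix divided by $d$. Its diagonal blocks are identities, and it has at least $v$ zero eigenvalues. Therefore
$$v\le\|\Gamma-I\|_F^2\le s^2/d+nsd^{-1/5},$$
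which proves Step 2.

*Step 3: except with probability $e^{-(1-2\gamma-o(1))\Psi}$, every nonzero vector of $V$ has support larger than $s_0=\sqrt{d\log d}$.*

If a dependency with support at most $s_0$ exists, it can be chosen integral and primitive. Modulo 3, it gives a nonzero $y=(y_1,\dots,y_n)$ with $|y|\le s_0$ and $\sum_iD_iHy_i=0$. At least two blocks $y_i$ are nonzero, since $H$ is invertible. A fixed $y$ is such a dependency with probability at most
$$p_0^{|y|}\,2^{-\max_i|Hy_i|}.$$

The vectors with $\max_i|Hy_i|>s_1=\sqrt d\log^2d$ contribute at most $(2nd+1)^{s_0}2^{-s_1}=e^{-\omega(\sqrt d)}$.

By Lemma A.5, only $e^{o(\sqrt d)}$ other vectors remain. For each of them, apply (3) to two nonzero blocks, which is allowed because $s_0\le k$. Since $\log(1/p_0)=L-\gamma\ge(1-2\gamma)L$, each such vector contributes at most $e^{-(1-2\gamma)\Psi}$. This proves Step 3.

*Step 4: thinning.* When all three properties hold, apply Lemma A.3 over $\mathbb R$ with all weights equal to $\gamma$ and
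$$f(v)=\gamma\max\big\{s_0,\ \min\{\sqrt{vd/2},\,vd^{1/5}/(2n)\}\big\}.$$
For small enough fixed $\zeta$,
$$\sum_{v\le\zeta d}1/f(v)\le(2\sqrt{2\zeta}+o(1))/\gamma\le1/4.$$
The unmarked rows are therefore dependent with conditional probability at most $e^{-\gamma s_0/4}=e^{-\omega(\sqrt d)}$.

Unconditionally, the unmarked rows form independent $(k/d)$-random sets. Applying (M) to each block gives
$$\delta\le2^ne^{-(1-2\gamma-o(1))\Psi}.$$
Since $\gamma$ can be arbitrarily small, the theorem follows. ∎

### C.3 Proof of Theorem 4.3

Counting modulo 3 gives only a constant bound when $g=0$. We use it instead to reduce the problem to the following lemma over $\mathbb Q$. A *spanning sum* is a random vector $\sum_i\sigma_iv_i$, where the $\sigma_i$ are independent uniform signs and the fixed vectors $v_i$ span $\mathbb Q^r$.

**Lemma C.1 (Replacement).** *There is an absolute integer $K$ with the following property. If $X_1,\dots,X_r\in\mathbb Q^r$ are independent, and each is a sum of $K$ independent spanning sums, then they are linearly dependent with probability at most $6r2^{-r/4}$.*

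*Proof.* Define $X_j'$ by choosing one of the $K$ summands of $X_j$ uniformly and taking the difference of two fresh copies of it. All $X_j$ and $X'_j$ are independent. For every subspace $W$,
$$\Pr[X_j\in W],\ \Pr[X'_j\in W]\le2^{-\operatorname{codim}W}.\tag{7}$$
To see this, condition on everything except the signs attached to a basis of $\mathbb Q^r/W$.

**Comparing the two laws.** For a hyperplane $V$, put $\rho_j(V)=\Pr[X_j\in V]$. We claim that for large $K$,
$$\Pr[X_j'\in V]\ge2^{25}\rho_j(V).\tag{8}$$
Scale a normal vector of $V$ so that its inner products with all the $v_i$ are integers. Its inner product with summand $l$ has characteristic function $F_l(u)=\prod_i\cos(2\pi b_iu)$ on $\mathbb R/\mathbb Z$, where the integers $b_i$ are not all zero. By Fourier inversion and the AM–GM inequality,
$$\rho_j(V)\le\frac1K\sum_l\int|F_l|^K,\qquad\Pr[X'_j\in V]=\frac1K\sum_l\int F_l^2.$$

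Fix $F=F_l$, and put $w(u)=\sum_i\sin^2(2\pi b_iu)$. Then $1-w\le F^2\le e^{-w}$, and $\sqrt w$ is subadditive. For an integer $m\ge1$, the $m$-fold sumset of $E'=\{w\le1/(2m^2)\}$ therefore lies in $E=\{w\le1/2\}$. The set $E$ has measure less than one, since $\max w\ge1$.

Nonempty compact subsets of the circle satisfy $\operatorname{meas}(A+B)\ge\min(1,\operatorname{meas}A+\operatorname{meas}B)$ [18]. Hence $m\operatorname{meas}E'\le\operatorname{meas}E\le2\int F^2$. Splitting the integral at $E'$ gives
$$\int|F|^K\le\Big(\frac2m+e^{-(K-2)/(4m^2)}\Big)\int F^2.$$
Choosing $m$ and then $K$ large proves (8).

**Reducing to corank one.** Condition on the vectors up to the first one that lies in the span of its predecessors. By (7), all later vectors raise the rank with probability at least $1-\sum_{s\ge2}2^{-s}=1/2$. So it suffices to show that the rank equals $r-1$ with probability at most $3r2^{-r/4}$.

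Put $t=\lceil r/8\rceil$, and call $j$ *heavy* for $V$ if $\rho_j(V)\ge2^{-r/2}$. We discard two events.

- Some set of fewer than $t$ vectors is dependent. By (7), this has probability at most $\sum_{s<t}\binom rs s2^{-(r-s+1)}\le r2^{-r/4}$.
- Some $X_j$ lies in a hyperplane spanned by the other vectors, for which $j$ is not heavy. This has probability at most $r2^{-r/2}$.

Outside these events, rank $r-1$ means that the span is a hyperplane $V$ with at least $t$ heavy indices.

**Replacing $t$ vectors.** Fix such a $V$, and let $Q$ consist of $t$ indices with the largest $\rho_j(V)$. Expose the vectors $X'_j$, $j\in Q$, in turn. By (7) and (8), each lies in $V$ and outside the span of its predecessors with conditional probability at least
$$2^{25}\rho_j(V)-2^{-(r-t+1)}\ge2^{24}\rho_j(V).$$

Suppose this happens for all $j\in Q$, and also $X_1,\dots,X_r$ span $V$. By basis exchange, there is a $t$-set $R$ such that $X'_Q$ and $X_{R^c}$ span $V$, and $X_j\in V$ for all $j\in R$. Independence gives
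$$\Pr[\operatorname{span}X=V]\;2^{24t}\prod_{j\in Q}\rho_j(V)\le\sum_{|R|=t}\Pr[\operatorname{span}(X'_Q,X_{R^c})=V]\prod_{j\in R}\rho_j(V).$$
The product over $R$ is at most the product over $Q$. Cancel it and sum over $V$. For fixed $(Q,R)$, the events on the right are disjoint. The total is therefore at most $2^{-24t}\binom rt^2\le2^{-r}$. ∎

We now prove Theorem 4.3. Choose $c$ small enough that Appendix B applies. Put $r=\lfloor\kappa n\rfloor$, where the absolute constant $\kappa>0$ is so small that $2Kr\le n$ and, whenever $nk\ge d/4$,
$$27^r(\Sigma_{\rm sp}+\Sigma_{\rm de})\le C.\tag{9}$$
This is possible by Propositions B.1 and B.2, since $\Psi\ge n\log2$. We first show that
$$\mathbb E\nu\le C(e^{-c(n+g)}+e^{-c\Psi}).\tag{10}$$

If $g\ge r$, this follows from Proposition B.3. So assume $g<r$, which implies $nk\ge d/2$. Fix disjoint column sets $B$ and $J$ with $|B|=nk-r$ and $|J|=r$. Summing over dense $x$ supported in $B$, we have
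$$\Sigma_B:=\sum_x3^{-nk}\psi(x)^n\le3^{-r}+3^g\Sigma_{\rm de}.$$

**The columns in $B$ are independent.** The expected number of nonzero kernel vectors modulo 3 supported in $B$ is at most $\Sigma_{\rm sp}+\Sigma_B$. By (9), this is at most $C3^{-r}$, which bounds the failure probability over $\mathbb Q$.

**The pieces of a column in $J$ span the quotient.** Write column $j$ of $M$ as $\sum_i\sigma_{ij}m_{ij}$, where $m_{ij}$ equals $H[A_i,j]$ in block $i$ and vanishes elsewhere. Fix $j\in J$ and a set $I$ of $2r$ clients. Let $M'$ consist of the columns in $B$ and the columns $\sigma_{ij}m_{ij}$ for $i\in I$. It has size $nk\times(nk+r)$. Modulo 3,
$$\mathbb E|\ker M'|=\sum_{\operatorname{supp}x\subset B}\ \sum_{z\in\mathbb F_3^I}\ \prod_{i=1}^n\phi(x+z_i\mathbf e_j),$$
where $z_i=0$ for $i\notin I$. We split the sum into three parts.

- The vector $x=0$ contributes $1$, because $\phi(\pm\mathbf e_j)=0$.
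- For nonzero $x$ that is not dense, each product is at most $\max_{b\in\mathbb F_3}\phi(x+b\mathbf e_j)^n$. These vectors contribute at most $9^r\Sigma_{\rm sp}$.
- For dense $x$, each factor is at most $3^{-k}\psi(x)$. These vectors contribute at most $9^r\Sigma_B$.

The kernel always has at least $3^r$ elements, and it has at least $3^{r+1}$ if $M'$ is not onto. By (9),
$$\Pr[M'\text{ is not onto}]\le3^{-r}\,\mathbb E|\ker M'|-1\le3^{-r}+3^r\Sigma_{\rm sp}+3^{r+g}\Sigma_{\rm de}\le C3^{-r}.$$
The same bound then holds over $\mathbb Q$.

**Applying Lemma C.1.** Fix disjoint sets $I_1,\dots,I_K$ of $2r$ clients each. Except with probability $Cr3^{-r}$, both of the following hold:

- The quotient of $\mathbb Q^{nk}$ by the span of the columns in $B$ has dimension $r$.
- For every $j\in J$ and $l\le K$, the vectors $\{m_{ij}:i\in I_l\}$ span this quotient.

This event depends only on the sets $A_i$ and on the signs in the columns of $B$. Condition on these, and assign any leftover clients to $I_1$. The images of the columns in $J$ now satisfy the hypotheses of Lemma C.1. If they are linearly independent, $M$ has full rank.

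Hence $\delta\le Cr2^{-r/4}\le Ce^{-cn}$. By Cauchy–Schwarz and Proposition B.3,
$$\mathbb E\nu\le(\delta\,\mathbb E3^\nu)^{1/2}\le C\sqrt\delta.$$
Since $n+g\le2n$, this proves (10).

**Computing the excess error.** If $nk\ge d/2$, then $\mathbb E\nu\le C\le d/4$, and Lemma 4.1 gives $d\varepsilon\le8\,\mathbb E\nu$. If $nk<d/2$, then $g>d/2$ and $\Psi\ge2\sqrt d$. In that case the factor $d^2$ in $d\varepsilon\le d^2\,\mathbb E\nu$ is absorbed into (10) by adjusting $c$ and $C$. ∎
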